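\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\rea{\mathbb{R}}
\def\col{\operatorname{col}}
\def\cald{\mathcal{D}}
\def\calv{\mathcal{V}}
\def\calw{\mathcal{W}}
\def\calr{\mathcal{R}}
\def\caln{\mathcal{N}}
\def\calz{\mathcal{Z}}

\begin{document}

\title{Which Mechanical Systems Admit a Parameter Estimation-Based Observer? Two Degrees of Freedom and the Generic Fully Actuated Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameter estimation-based observer (PEBO) expresses the state of a plant exactly through a finite-dimensional filter and an unknown constant. We ask when a smooth mechanical system with measured position has a PEBO whose design does not depend on the input signal. With two degrees of freedom and a simply connected configuration domain, it always has one, for any inertia, potential, viscous friction and actuation. The regression is linear in three parameters and gives the exact velocity without excitation. With three or more degrees of freedom, full actuation and a generic inertia matrix, no PEBO exists, even locally. This covers every smooth, freely initialized dynamic extension of finite dimension and every parameterization. Both facts come from one condition: the inertia metric has a frame of conformal Killing fields, and the friction satisfies a related linear equation. The condition is always sufficient. For fully actuated systems with at least three degrees of freedom, it is also necessary on a dense open set under an assumption that excludes hidden symmetries. We prove that every inertia matrix meets this assumption after multiplication by a generic positive function.
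\end{abstract}

\noindent\textbf{Keywords:} observer design, parameter estimation-based observer (PEBO), mechanical systems, immersion, conformal Killing fields

\section{Introduction}

Recovering the velocity of a mechanism from its position and applied forces is a basic problem of nonlinear observer design. Its difficulty lies in the Coriolis and centrifugal forces, which are quadratic in the unmeasured variable. Asymptotically convergent observers are known for general inertia matrices \citep{AR,AOV}. The parameter estimation-based observer (PEBO) of \citet{O15} and its generalization GPEBO \citep{O21} offer something different. They give an \emph{exact} formula for the state in terms of filtered signals and one constant vector. State estimation then becomes a regression problem, which can be solved in finite time.

\citet{YFO} recently took up the question of which nonlinear systems, other than state-affine ones, admit a PEBO. They prove existence for time-varying systems under distinguishability and differential observability conditions. Control systems are included by regarding the input as a given function of time. The coordinate change is then built from the flow generated by that input, and must be recomputed when the input changes. In the designs of \citet{O15,O21}, by contrast, the maps are fixed in advance and the input only drives a filter. It is this stronger form of solvability that we study, for mechanical systems.

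So far it is understood for transformations that are linear in the velocity. Systems whose quadratic terms can be removed in this way were studied by \citet{BES}, \citet{MV} and \citet{VEN}, and they are the mechanical systems treated by \citet{O15}. \citet{CM} proved that such a transformation exists exactly when the Killing fields of the inertia metric span each tangent space. With two degrees of freedom this forces constant curvature, which already excludes the two-link arm. \citet{O24} proposed adding nonlinear coordinates to reach a state-affine form. They handled two mechanical examples and left the general case open. None of these works limits what a nonlinear dynamic extension of arbitrary dimension could achieve.

We show that the answer is governed by the conformal geometry of the inertia matrix, and that it changes between two and three degrees of freedom.
\begin{enumerate}
\item[(i)] Every smooth system with $n=2$ degrees of freedom on a simply connected domain has a global PEBO with a linear regression (Theorem~\ref{th:2dof}). Least squares returns the exact velocity on every time interval (Proposition~\ref{pr:id}).
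\item[(ii)] For fully actuated systems with $n\ge3$ and no hidden symmetries (Assumption~\ref{as:sym}), a local PEBO exists somewhere in a given open set if and only if certain linear equations of conformal Killing type are solvable somewhere in it (Theorem~\ref{th:iff}). In that case a GPEBO with $n+1$ parameters suffices. The assumption holds for a generic metric in \emph{every} conformal class (Theorem~\ref{th:gen}(a)).
\item[(iii)] For fully actuated systems with $n\ge3$ and a generic inertia matrix, there is no PEBO on any open set (Theorem~\ref{th:gen}(b)).
\end{enumerate}
In (ii) and (iii) the observer may use any smooth finite-dimensional extension whose initial state is free. The main step is to extract, from such an extension, an object that is polynomial in the momenta. Its two leading terms yield the conformal Killing fields.

The genericity statements are related to the generic absence of Killing tensors \citep{KM} and of conformal Killing fields \citep{BCS}. We need versions in which only a scalar factor of the metric varies and the tensors are \emph{relative} Killing tensors \citep{KRU}, so we prove them directly.

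\emph{Organization.} Section~\ref{sec:2} states the problem. Section~\ref{sec:3} contains the existence and nonexistence results, and Section~\ref{sec:4} treats the regression. A discussion, an example and conclusions follow in Sections~\ref{sec:5}--\ref{sec:7}. The longer proofs are in the appendices.

\emph{Notation.} Smooth means $C^\infty$, and open sets are nonempty. Vector fields act on vector-valued functions componentwise. For a vector field $X(q)$ and a symmetric matrix $M(q)$, the Lie derivative is
$L_XM=\sum_j X^j\partial_{q_j}M+M\frac{\partial X}{\partial q}+(\frac{\partial X}{\partial q})^\top M$.
The jet $j^rf(q)$ lists the partial derivatives of $f$ at $q$ of orders $0,\dots,r$. A property is \emph{generic} if it holds on a countable intersection of open dense sets, for uniform convergence of all derivatives on compact sets. Polynomials in $p$ have smooth coefficients in the other variables, and degree always refers to $p$.

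\section{Problem Formulation}\label{sec:2}

Consider, on an open set $Q\subseteq\rea^n$, the system
\begin{equation}\label{sys}
\dot q=v,\qquad \dot p=-\partial_qH-D(q)v+\tau(q,u),\qquad y=q,
\end{equation}
where
\[
H=\tfrac12p^\top M^{-1}(q)p,\qquad v=M^{-1}(q)p,\qquad \tau=G(q)u-\nabla U(q).
\]
Here $M=M^\top\succ0$ is the inertia matrix, $U$ the potential and $u\in\rea^m$ the input. The matrix $D$ is arbitrary and collects viscous and gyroscopic forces. All data are smooth and known. We write
\[
S:=v\cdot\partial_q-\partial_qH\cdot\partial_p,\qquad R:=v^\top Dv
\]
for the vector field of the free motion and the dissipated power. The operator $S$ maps homogeneous polynomials of degree $d$ to those of degree $d+1$. Direct computation gives
\begin{equation}\label{SX}
SH=0,\qquad S(X^\top p)=\tfrac12v^\top(L_XM)v .
\end{equation}
The field $X$ is \emph{conformal Killing} if $L_XM=aM$ for a function $a(q)$, and \emph{Killing} if $a=0$.

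\subsection{Background Material on PEBO}

A PEBO couples the plant with a dynamic extension
\begin{equation}\label{ext}
\dot\xi=\gamma(q,\xi,u),\qquad \xi\in\rea^N,
\end{equation}
so that some function of $(q,p,\xi)$ stays constant. Its value is the unknown parameter. We take this property as the definition.

\begin{definition}\rm\label{def}
A \emph{conserved parameter} over an open set $O\subseteq Q$ consists of open sets $\mathcal P\subseteq\rea^n$, $\Xi\subseteq\rea^N$ and $\mathcal U\subseteq\rea^m$, a map $\gamma$ that is smooth on $O\times\Xi$ for each $u\in\mathcal U$, and a map $\Theta$ on $\calw:=O\times\mathcal P\times\Xi$. We require $\Theta$ to be constant along every solution of \eqref{sys}, \eqref{ext} in $\calw$ with constant input $u\in\mathcal U$. The conserved parameter is
\begin{itemize}
\item \emph{informative} if there is no open subset of $\calw$ on which $\Theta$ is a function of $(q,\xi)$ alone;
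\item a \emph{PEBO} if $p\mapsto\Theta(q,p,\xi)$ is injective for every $(q,\xi)$. \hfill$\triangleleft$
\end{itemize}
\end{definition}

The dimension $N$ and the target set of $\Theta$ are arbitrary, and $\Theta$ need not be continuous. The original PEBO has $\dot\zeta=\beta(y,u)$ and $\Theta=\phi(q,p)-\zeta$. Time-varying maps are covered by making time a component of $\xi$. The GPEBO starts from a map $z(q,p)$, injective in $p$, with state-affine dynamics
\begin{equation}\label{aff}
\dot z=\mathcal A(q,u)z+\mathcal B(q,u).
\end{equation}
It uses
\begin{equation}\label{gpebo}
\dot\zeta=\mathcal A\zeta+\mathcal B,\qquad \dot\Omega=\mathcal A\Omega,\qquad \Theta=\Omega^{-1}(z-\zeta).
\end{equation}
Immersions that depend on a further dynamic extension, as formulated by \citet[Section~2]{O24}, also fall under Definition~\ref{def}.

\subsection{Summary of the problem setting}

Following \citet{YFO}, we separate two requirements.
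\begin{itemize}
\item[\bf C1] \emph{Transformability}: a PEBO in the sense of Definition~\ref{def} exists.
\item[\bf C2] \emph{Identifiability}: the measurements determine enough of the parameter to recover $v$.
\end{itemize}

\begin{problem}\rm
Find the conditions on $M$ and $D$ under which \eqref{sys} meets {\bf C1} and {\bf C2}.
\end{problem}

\section{Transformability}\label{sec:3}

\subsection{A Conformal Condition}

\begin{condition}\rm\label{con}
On the open set $O$ there are smooth vector fields $X_1,\dots,X_n,Y$ and smooth functions $a_0,\dots,a_n$ such that $X:=[X_1\ \cdots\ X_n]$ is invertible and
\begin{equation}\label{ck}
L_{X_i}M=a_iM\quad(i=1,\dots,n),\qquad L_YM=a_0M+D+D^\top .
\end{equation}
\end{condition}

The existence of the $X_i$ is unaffected when $M$ is multiplied by a positive function. If $D+D^\top$ is a pointwise multiple of $M$, in particular if $D=0$, one can take $Y=0$.

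\begin{proposition}\rm\label{pr:imm}
Under Condition~\ref{con}, the coordinates
\[
z=\col(\bar z,z_0):=\col(X^\top p,\ H+Y^\top p)\in\rea^{n+1}
\]
satisfy \eqref{aff} on $O\times\rea^n$ for every input. Hence \eqref{gpebo} is a PEBO over $O$.
\end{proposition}

\begin{proof}
Put $C:=M^{-1}X^{-\top}$, $b:=X^{-1}Y$ and $a:=\col(a_1,\dots,a_n)$. Then $v=C\bar z$ and $H=z_0-b^\top\bar z$. By \eqref{SX}, the equations \eqref{ck} are equivalent to
\begin{equation}\label{ck2}
S(X_i^\top p)=a_iH,\qquad S(Y^\top p)=a_0H+R .
\end{equation}
Along \eqref{sys} we also have $\dot H=\tau^\top v-R$. Therefore
\begin{equation}\label{zdyn}
\begin{aligned}
\dot{\bar z}&=a\,(z_0-b^\top\bar z)+X^\top(\tau-DC\bar z),\\
\dot z_0&=a_0(z_0-b^\top\bar z)+\tau^\top C\bar z+Y^\top(\tau-DC\bar z).
\end{aligned}
\end{equation}
This is affine in $z$, with coefficients that depend only on $(q,u)$. The map $p\mapsto z$ is injective because $X$ is invertible.
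\end{proof}

The quadratic forces are not removed by this change of coordinates. They are all made proportional to the kinetic energy, and one extra state accounts for it.

\subsection{Two Degrees of Freedom}

\begin{theorem}\rm\label{th:2dof}
Let $n=2$ and let $Q$ be simply connected. For all smooth $M\succ0$, $D$, $U$ and $G$, Condition~\ref{con} holds on the whole of $Q$. Thus \eqref{sys} has a global GPEBO with three parameters.
\end{theorem}

\begin{proof}
A smooth metric on a surface has local isothermal coordinates \citep{CHE}. They make $Q$ a simply connected noncompact Riemann surface. By the uniformization theorem \citep[Chapter~IV]{FK}, it is conformally equivalent to the plane or the disc. So there are global coordinates $(x_1,x_2)$ in which the metric is $e^{\sigma(x)}I$. The fields $X_i:=\partial/\partial x_i$ satisfy \eqref{ck} with $a_i=\partial\sigma/\partial x_i$.

Let $\tilde D_{ij}:=X_i^\top DX_j$ and seek $Y=b_1X_1+b_2X_2$. In the coordinates $x$,
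\[
(L_YM)_{ij}=e^\sigma\big[(Y\sigma)\delta_{ij}+\partial_{x_i}b_j+\partial_{x_j}b_i\big].
\]
The trace-free part of the last equation in \eqref{ck} is therefore
\begin{equation}\label{dbar}
(\partial_{x_1}+\mathrm i\,\partial_{x_2})(b_1+\mathrm i\,b_2)
=e^{-\sigma}\big[\tilde D_{11}-\tilde D_{22}+\mathrm i(\tilde D_{12}+\tilde D_{21})\big].
\end{equation}
This inhomogeneous Cauchy--Riemann equation has a smooth solution on any open subset of $\mathbb C$, for any smooth right-hand side \citep[Theorem~1.4.4]{HOR}. The trace part then defines $a_0$.
\end{proof}

\subsection{Three or More Degrees of Freedom}

We turn to the converse of Proposition~\ref{pr:imm}, for which we use two assumptions.

\begin{assumption}\rm\label{as:act}
(\emph{Full actuation}) $m=n$ and $G(q)$ is invertible for all $q$.
\end{assumption}

A homogeneous polynomial $P$ is a \emph{relative Killing tensor} if $SP=\ell P$ for some $\ell$ linear in $p$, called its cofactor \citep{KRU}. The powers of $H$ are the obvious examples.

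\begin{assumption}\rm\label{as:sym}
(\emph{No hidden symmetries}) The following hold on every open subset of $Q$.
\begin{itemize}
\item[\bf A1] If $P$ is a relative Killing tensor, then for each $q$ the polynomial $P(q,\cdot)$ is a scalar multiple of an integer power of $H(q,\cdot)$.
\item[\bf A2] Let $k\ge1$ and $\epsilon\in\{0,1\}$. If $K$ is a homogeneous polynomial of degree $2k-1$ and
\begin{equation}\label{A2}
SK=a(q)H^k+\epsilon H^{k-1}R,
\end{equation}
then $H^{k-1}(q,\cdot)$ divides $K(q,\cdot)$ for each $q$.
\end{itemize}
\end{assumption}

Assumption~\ref{as:sym} excludes nonzero Killing fields, but it allows conformal ones.

\begin{theorem}\rm\label{th:iff}
Let $n\ge3$ and let Assumptions~\ref{as:act} and~\ref{as:sym} hold. For each open $O\subseteq Q$, the following are equivalent.
\begin{itemize}
\item[(i)] There is an informative conserved parameter over some open subset of $O$.
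\item[(ii)] There is a PEBO over some open subset of $O$.
\item[(iii)] Condition~\ref{con} holds on some open subset of $O$.
\end{itemize}
In particular, if there is a PEBO over $O$, then Condition~\ref{con} holds near every point of a dense open subset of $O$.
\end{theorem}

The proof is in Appendix~\ref{app:a}. By (i), under these assumptions an extension that parameterizes even one function of the velocity can be replaced locally by \eqref{gpebo}, \eqref{zdyn}, which parameterizes the whole velocity linearly.

The next result, proved in Appendix~\ref{app:b}, shows that Assumption~\ref{as:sym} places no restriction on the conformal class or on the friction.

\begin{theorem}\rm\label{th:gen}
Let $n\ge3$ and let Assumption~\ref{as:act} hold.
\begin{itemize}
\item[(a)] Fix any smooth $M_0\succ0$ and $D$. For generic $\sigma\in C^\infty(Q)$, Assumption~\ref{as:sym} holds with $M=e^\sigma M_0$. In particular, for $D=0$ and such $\sigma$, there is a PEBO over some open set if and only if $M_0$ has $n$ pointwise independent conformal Killing fields on some open set.
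\item[(b)] For generic $M$, and for all $D$, $U$ and invertible $G$, there is no informative conserved parameter, and hence no PEBO, over any open subset of $Q$. The same holds if $Q$ is connected, $M$ is real analytic, and the Taylor coefficients of the entries $M_{ij}$, $i\le j$, at one point are algebraically independent over $\mathbb Q$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
For an explicit instance of (b), assign distinct large primes $\pi(i,j,\alpha)$ to the pairs $i\le j$ and the multi-indices $\alpha$. On a small ball around the origin, set
\[
M_{ij}(q)=M_{ji}(q)=\delta_{ij}+\sum_\alpha e^{-\sqrt{\pi(i,j,\alpha)}}\,\frac{q^\alpha}{\alpha!}.
\]
Square roots of distinct primes are linearly independent over $\mathbb Q$. The coefficients are thus algebraically independent by the Lindemann--Weierstrass theorem. \hfill$\triangleleft$
\end{remark}

\subsection{Inertia Matrices with Symmetries}

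Without Assumption~\ref{as:sym} we do not claim that Condition~\ref{con} is necessary. In the frictionless case, however, a weaker assumption still reduces an arbitrary PEBO to a static polynomial immersion. Call a cofactor $\ell=\lambda(q)^\top v$ \emph{closed} if $\lambda$ is locally a gradient. Killing fields and Killing tensors have zero cofactor, so they are allowed below.

\begin{proposition}\rm\label{pr:poly}
Let $D=0$ and let Assumption~\ref{as:act} hold. Suppose that every local relative Killing tensor $P$ with $P(q,\cdot)\ne0$ for all $q$ has a closed cofactor. If there is a PEBO over $O$, then on some open subset of $O$ there is a vector $z(q,p)$, polynomial in $p$, such that
\[
\dot z=\mathcal A(q,u)z,\qquad v=C(q)z .
\]
\end{proposition}

The proof is in Appendix~\ref{app:a}.

\section{Parameter Identifiability}\label{sec:4}

We now verify {\bf C2} for the observer of Proposition~\ref{pr:imm}. Run \eqref{gpebo} from any $\zeta(0)$ and $\Omega(0)=I$, so that $z=\zeta+\Omega\theta$ with $\theta\in\rea^{n+1}$ constant. Put $\bar C:=[C\ \ 0]$. Integrating $\dot q=\bar Cz$ gives the linear regression
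\begin{equation}\label{reg}
\mathcal Y(t)=\psi(t)\theta,\qquad
\mathcal Y(t):=q(t)-q(0)-\int_0^t\bar C\zeta\,ds,\qquad
\psi(t):=\int_0^t\bar C\Omega\,ds .
\end{equation}

\begin{proposition}\rm\label{pr:id}
Let Condition~\ref{con} hold on $O$. Consider any $t>0$, any bounded measurable input on $[0,t]$, and any solution with $q([0,t])\subset O$. Every minimizer $\hat\theta$ over $\rea^{n+1}$ of the convex quadratic function
\[
J(\vartheta)=\int_0^t|\mathcal Y(s)-\psi(s)\vartheta|^2ds
\]
satisfies $\bar C(q(s))[\zeta(s)+\Omega(s)\hat\theta]=v(s)$ for all $s\in[0,t]$.
\end{proposition}

\begin{proof}
Since $J(\theta)=0$, we have $J(\hat\theta)=0$. Hence $\psi(s)(\hat\theta-\theta)=0$ on $[0,t]$. The function $\psi$ is $C^1$, and differentiation gives $\bar C\Omega(\hat\theta-\theta)=0$ on $[0,t]$.
\end{proof}

\noindent{\bf R1} No excitation is required. The vector $\theta$ may fail to be identifiable, but its undetermined part does not affect the velocity on the observed interval.

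\noindent{\bf R2} One minimizer is $\hat\theta=(\int_0^t\psi^\top\psi)^\dagger\int_0^t\psi^\top\mathcal Y$, where $\dagger$ is the pseudoinverse. The scheme thus uses finitely many integrators and no derivative of $y$.

\section{Discussion}\label{sec:5}

\noindent{\bf D1} System \eqref{sys} is instantaneously observable for every input, since $v=\dot y$. Theorem~\ref{th:gen}(b) thus shows that observability does not ensure {\bf C1}. This does not contradict \citet{YFO}, whose transformation depends on the whole input history. For the systems of Theorem~\ref{th:gen}(b), that dependence cannot be carried by an extension as in Definition~\ref{def}.

\noindent{\bf D2} The negative results concern exact parameterizations. They do not rule out asymptotic observers, nonsmooth observers, or identities that hold only for one special initial state of the extension. Definition~\ref{def} asks for conservation on an open set of extension states, as in the PEBO and GPEBO constructions recalled in Section~\ref{sec:2}.

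\noindent{\bf D3} The threshold in $n$ can be seen by counting. The trace-free part of each equation in \eqref{ck} consists of $n(n+1)/2-1$ equations for $n$ unknowns. It is determined for $n=2$ and overdetermined for $n\ge3$. The lift $p\mapsto(1,p,H)$ behind Proposition~\ref{pr:imm} is the classical light-cone embedding of conformal geometry; see \citet{BEG}.

\noindent{\bf D4} A cyclic coordinate gives a Killing field and violates {\bf A1}. Theorem~\ref{th:iff} therefore does not decide the case of a serial arm with three or more joints, whose inertia is independent of the first joint. Proposition~\ref{pr:imm} and Theorem~\ref{th:2dof} do not use Assumption~\ref{as:sym}.

\section{Example}\label{sec:6}

Consider the two-link arm with any potential and actuation, joint friction $D=\operatorname{diag}(d_1,d_2)$, and positive definite inertia matrix with entries
\[
m_{11}=c_1+2c_2\cos q_2,\qquad m_{12}=c_3+c_2\cos q_2,\qquad m_{22}=c_3,
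\]
where $c_2\neq0$. The angles are taken in $Q=\rea^2$. With $\delta:=\sqrt{\det M}$, the metric equals $m_{11}(dx_1^2+dx_2^2)$ for
\[
dx_1=dq_1+\frac{m_{12}}{m_{11}}dq_2,\qquad dx_2=\frac{\delta}{m_{11}}dq_2 .
\]
Its curvature is $-(2m_{11})^{-1}\partial_{x_2}^2\ln m_{11}$. This changes sign, because $\ln m_{11}$ is periodic in $x_2$ and not constant. By \citet{CM}, no linear change of velocity removes the quadratic forces.

The construction of Theorem~\ref{th:2dof} gives
\[
X_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad
X_2=\frac1\delta\begin{bmatrix}-m_{12}\\ m_{11}\end{bmatrix},\qquad
a_1=0,\qquad a_2=-\frac{2c_2\sin q_2}{\delta}.
\]
Equation \eqref{dbar} is solved by functions of $q_2$ alone, through two quadratures:
\[
b_1'=-\frac{2d_1m_{12}}{m_{11}^2},\qquad
b_2'=\frac{d_1(m_{12}^2-\delta^2)+d_2m_{11}^2}{\delta\,m_{11}^2},\qquad
a_0=a_2b_2-\frac{2d_1}{m_{11}} .
\]
The three coordinates
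\[
z_1=p_1,\qquad z_2=\delta\,\dot q_2,\qquad z_0=\frac{z_1^2+z_2^2}{2m_{11}}+b_1z_1+b_2z_2
\]
then obey the state-affine equations \eqref{zdyn}. Without friction we take $b=0$, and these reduce to
\[
\dot z_1=\tau_1,\qquad \dot z_2=a_2z_0+X_2^\top\tau,\qquad
\dot z_0=\frac{\tau_1z_1+(X_2^\top\tau)z_2}{m_{11}} .
\]
In either case, the regression \eqref{reg} gives both joint velocities exactly.

\section{Conclusion}\label{sec:7}

Smooth mechanical systems with two degrees of freedom on simply connected domains always admit an input-independent PEBO. Generic fully actuated systems with more degrees of freedom admit none. For such systems without hidden symmetries, local solvability is decided by the linear equations \eqref{ck}. Two questions remain.
\begin{itemize}
\item[\bf P1] What replaces Condition~\ref{con} as a necessary condition for $n\ge3$, when the system is underactuated or its inertia has symmetries?
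\item[\bf P2] Our observer is exact for noise-free data, but we have not shown that $\zeta$ and $\Omega$ stay bounded on infinite horizons. Its behavior under noise and periodic reinitialization is still to be analyzed.
\end{itemize}

\appendix

\section{Proofs of Theorem \ref{th:iff} and Proposition \ref{pr:poly}}\label{app:a}

Let Assumption~\ref{as:act} hold and fix a conserved parameter. We shall repeatedly replace $B:=O\times\Xi$ by a smaller product of open balls. This preserves the properties in Definition~\ref{def}.

\subsection{The bracket module}

For constant $u\in\mathcal U$, let $T_u$ be the vector field of \eqref{sys}, \eqref{ext}. It is defined for all $p\in\rea^n$, and its components lie in the ring $\calr:=C^\infty(B)[p]$. Let $\cald$ be the $\calr$-module generated by the $T_u$ and their iterated Lie brackets. It is closed under brackets.

Choose $n+1$ affinely independent inputs in $\mathcal U$. Since $G$ is invertible, combinations of the corresponding $T_u$ with coefficients depending on $q$ give the following elements of $\cald$:
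\begin{equation}\label{F}
F_i=\partial_{p_i}+g_i\cdot\partial_\xi\quad(i=1,\dots,n),\qquad
F_0=S-(Dv)\cdot\partial_p+g_0\cdot\partial_\xi .
\end{equation}
The vectors $g_\alpha(q,\xi)\in\rea^N$, $\alpha=0,\dots,n$, do not depend on $p$. Put $J_\alpha:=\partial g_\alpha/\partial\xi$.

Let $\calv$ consist of the elements of $\cald$ whose $q$- and $p$-components vanish. We regard them as $\rea^N$-valued polynomials. The $q$-component of $[F_i,F_0]$ is the $i$-th column of $M^{-1}$. Hence $\cald$ contains fields $E_j$ equal to $\partial_{q_j}$ plus a $\xi$-component, and
\begin{equation}\label{split}
\cald=\calv\oplus\operatorname{span}_\calr\{E_1,\dots,E_n,F_1,\dots,F_n\}.
\end{equation}
The plant components of $F_\alpha$ do not depend on $\xi$. So, for $V\in\calv$,
\begin{equation}\label{inv}
\mathcal L_\alpha V:=F_\alpha V-J_\alpha V=[F_\alpha,V]\in\calv .
\end{equation}

Set $s:=\sum_ip_ig_i$ and $h_i:=J_0g_i-J_ig_0$. The $\xi$-component of $[F_i,F_0]$ is $h_i-Sg_i$. By Euler's identity, the field
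\[
\sum_ip_i[F_i,F_0]-F_0+\sum_i(\partial_{q_i}H)F_i
\]
has no $q$- or $p$-component. Using $Sp_i=-\partial_{q_i}H$ in its $\xi$-component, we obtain
\begin{equation}\label{key}
-Ss+\sum_ip_ih_i-g_0\in\calv .
\end{equation}

Let $\rho$ be the largest dimension of the space of values $\calv(q,p,\xi)$ over $B\times\rea^n$. Choose $V_1,\dots,V_\rho\in\calv$ such that
\[
\tilde Z:=V_1\wedge\dots\wedge V_\rho
\]
is nonzero at some point. If $\rho=0$, set $\tilde Z=1$. Shrink $B$ so that $\tilde Z(q,\cdot,\xi)$ is a nonzero polynomial for every $(q,\xi)\in B$. The set $\{\tilde Z\ne0\}$ is then open and dense, and on it the $V_j$ span the values of $\calv$.

\begin{lemma}\rm\label{le:leaf}
On $\calw':=\calw\cap\{\tilde Z\neq0\}$, the values of $\cald$ form an integrable distribution, and $\Theta$ is constant on its leaves.
\end{lemma}

\begin{proof}
By \eqref{split}, the distribution has constant rank $2n+\rho$. It is involutive, so the Frobenius theorem applies. The $T_u$ are tangent to each leaf, and together with their brackets they span its tangent spaces. By the Chow--Rashevskii theorem \citep[Chapter~5]{AS}, any two points of a leaf are joined by finitely many integral arcs of the $T_u$ in the leaf, run forward or backward. The map $\Theta$ is constant on each arc.
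\end{proof}

\subsection{A polynomial attached to every extension}

Extend $J_\alpha$, and with it $\mathcal L_\alpha=F_\alpha-J_\alpha$, to the exterior powers of $\rea^N$ by the Leibniz rule. The next lemma does not use Assumption~\ref{as:sym}.

\begin{lemma}\rm\label{le:Z}
After shrinking $B$, we have $\tilde Z=\chi Z$, where $\chi\in\calr$ and $Z$ is a polynomial vector with the same exact degree $d$ at every point of $B$. Moreover,
\begin{equation}\label{mu}
\mathcal L_\alpha Z=\mu_\alpha Z,
\end{equation}
where $\mu_1,\dots,\mu_n\in C^\infty(B)$ and $\mu_0\in\calr$ has degree at most one. Consequently
\begin{equation}\label{Z}
F_iZ=A_i(q,\xi)Z,\qquad F_0Z=A_0(q,\xi)Z+\ell Z,
\end{equation}
with smooth matrices $A_\alpha$ and a scalar $\ell$ that is linear in $p$.
\end{lemma}

\begin{proof}
Call two vectors parallel if all $2\times2$ minors of the pair vanish. Fix $(q,\xi)$ and divide $\tilde Z$ by the greatest common divisor of its components in $\rea[p]$. Let $d(q,\xi)$ be the degree of the quotient. By unique factorization, the polynomial vectors parallel to $\tilde Z(q,\cdot,\xi)$ are exactly the polynomial multiples of this quotient.

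For each $j$, those of degree at most $j$ form the kernel of a matrix that is smooth in $(q,\xi)$. Having a trivial kernel is an open condition. So the bounded function $d(q,\xi)$ is lower semicontinuous, and it equals its maximum $d$ on an open set. There the kernel for $j=d$ is one-dimensional, and it has a local smooth nonvanishing section $Z$.

Any polynomial vector with smooth coefficients that is parallel to $Z$ equals $\mu Z$ for a polynomial $\mu$. The coefficients of $\mu$ are smooth, because multiplication by $Z$ is an injective linear map that depends smoothly on $(q,\xi)$. In particular, $\tilde Z=\chi Z$.

By \eqref{inv} and the Leibniz rule, $\mathcal L_\alpha\tilde Z$ is parallel to $\tilde Z$ on $\{\tilde Z\ne0\}$. Since $\mathcal L_\alpha\tilde Z=(F_\alpha\chi)Z+\chi\mathcal L_\alpha Z$, the vector $\mathcal L_\alpha Z$ is parallel to $Z$ there, and by density everywhere. This gives \eqref{mu}. By \eqref{F}, $\mathcal L_iZ$ has degree at most $d$ and $\mathcal L_0Z$ has degree at most $d+1$. The bounds on the $\mu_\alpha$ follow, and so does \eqref{Z}.
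\end{proof}

Multiplying $Z$ by a nonvanishing function of $(q,\xi)$ preserves the form of \eqref{mu} and \eqref{Z}. Write $Z=Z_d+Z_{d-1}+\cdots$ in homogeneous parts. The terms of degree $d+1$ in the last equation of \eqref{Z} give
\begin{equation}\label{top}
SZ_d=\ell Z_d .
\end{equation}
For each fixed $\xi$, the components of $Z_d$ are therefore relative Killing tensors.

\subsection{Proof of Theorem \ref{th:iff}}

Proposition~\ref{pr:imm} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is immediate. We prove (i)$\Rightarrow$(iii). The last sentence of the theorem follows by restricting a PEBO to each open subset of $O$.

1) \emph{Normalization.} By \eqref{top} and {\bf A1}, $d=2k$ is even and $Z_d=c(q,\xi)H^k$, with $c$ a smooth nonvanishing vector. Shrink $B$ so that one component of $c$, say the first, does not vanish, and divide $Z$ by it. Now $c_1=1$, and \eqref{top} reads $v\cdot\partial_qc=\ell c$. Its first component gives $\ell=0$. The other components then show that $c=c(\xi)$.

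2) \emph{The case $d=0$ is impossible.} Suppose $Z=c(\xi)$. This multivector is parallel to $\tilde Z$, so it represents a $\rho$-dimensional subspace $\caln(\xi)\subseteq\rea^N$. The values of $\calv$ fill $\caln(\xi)$ where $\tilde Z\neq0$. By continuity, they lie in $\caln(\xi)$ everywhere.

Fix $\xi$ and a constant covector $\pi$ that annihilates $\caln(\xi)$. Apply $\pi$ to \eqref{key} and take the terms of degree two. This gives $S(\pi s)=0$. Since $\pi s$ is linear in $p$, {\bf A1} forces $\pi s=0$. Thus $g_i(q,\xi)\in\caln(\xi)$ for all $i$.

It follows that each $\partial_{p_i}=F_i-g_i\cdot\partial_\xi$ is tangent to the leaves of Lemma~\ref{le:leaf}. On a small box in $\calw'$, the map $\Theta$ is then independent of $p$. This contradicts (i). Hence $k\geq1$.

3) \emph{The next homogeneous part.} Put $K:=Z_{d-1}$, and note that $\partial_pH=v$. The terms of degree $d$ in the equation for $F_0Z$ give
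\begin{equation}\label{sub}
SK=\bar a(q,\xi)H^k+k\,c(\xi)H^{k-1}R,\qquad \bar a:=(A_0-g_0\cdot\partial_\xi)c .
\end{equation}
The terms of degrees $d$ and $d-1$ in the equation for $F_iZ$ give
\begin{equation}\label{vert}
(A_i-g_i\cdot\partial_\xi)c=0,\qquad (A_i-g_i\cdot\partial_\xi)K=kH^{k-1}v_i\,c .
\end{equation}

4) \emph{The fields $X_i$.} Fix $(q_*,\xi_*)\in B$. For a vector function $w(\xi)$, let $\Lambda_iw$ be the first component of
\[
A_i(q_*,\xi_*)w(\xi_*)-\frac{\partial w}{\partial\xi}(\xi_*)\,g_i(q_*,\xi_*).
\]
The functional $\Lambda_i$ has constant coefficients and acts only on $\xi$, so it commutes with $S$. Since $c$ does not depend on $q$, \eqref{vert} gives $\Lambda_ic=0$. Define $K_i(q,p):=\Lambda_iK(q,p,\cdot)$. By \eqref{sub} and \eqref{vert},
\[
SK_i=(\Lambda_i\bar a)H^k\ \text{ for all }q,\qquad K_i=kH^{k-1}v_i\ \text{ at }q=q_* .
\]
By {\bf A2} with $\epsilon=0$, we have $K_i=kH^{k-1}X_i^\top p$ for a smooth vector field $X_i$. Dividing by $kH^{k-1}$ gives the first equation of \eqref{ck2}. At $q_*$ we have $X_i^\top p=v_i$, that is, $X(q_*)=M^{-1}(q_*)$. So $X$ is invertible near $q_*$.

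5) \emph{The field $Y$.} Let $K_0$ be the first component of $K/k$ at $\xi=\xi_*$. By \eqref{sub}, it satisfies \eqref{A2} with $\epsilon=1$. Hence $K_0=H^{k-1}Y^\top p$, and dividing by $H^{k-1}$ gives the second equation of \eqref{ck2}. Condition~\ref{con} therefore holds near $q_*$. \hfill$\square$

\begin{remark}\rm\label{re:eps}
Steps 1)--4) use only {\bf A1} and the case $\epsilon=0$ of {\bf A2}. Neither involves $D$, $U$ or $G$. \hfill$\triangleleft$
\end{remark}

\subsection{Proof of Proposition \ref{pr:poly}}

Shrink $B$ so that a fixed component of $Z_d$ is a nonzero polynomial at every point of $B$. By \eqref{top}, the cofactor $\ell$ is closed for each $\xi$. The Poincar\'e lemma gives a smooth $\sigma(q,\xi)$ with $\ell=S\sigma$. After replacing $Z$ by $e^{-\sigma}Z$, none of the $\mu_\alpha$ depends on $p$.

We have $\mathcal L_is=g_i+\sum_jp_j[F_i,F_j]$, with $[F_i,F_j]\in\calv$. Since $D=0$, we also have $\mathcal L_0s=Ss-\sum_jp_jh_j$, so $\mathcal L_0s+g_0\in\calv$ by \eqref{key}. As $V\wedge Z=0$ for $V\in\calv$,
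\[
\mathcal L_i(s\wedge Z)=g_i\wedge Z+\mu_i\,s\wedge Z,\qquad
\mathcal L_0(s\wedge Z)=-g_0\wedge Z+\mu_0\,s\wedge Z .
\]
Thus $\bar Z:=\col(Z,s\wedge Z)$ satisfies
\begin{equation}\label{Zbar}
\partial_{p_i}\bar Z=(\bar A_i-g_i\cdot\partial_\xi)\bar Z,\qquad
S\bar Z=(\bar A_0-g_0\cdot\partial_\xi)\bar Z,
\end{equation}
with matrices $\bar A_\alpha(q,\xi)$.

At some point $(q_*,p_*,\xi_*)\in\calw'$, the vectors $g_1,\dots,g_n$ are independent modulo the values of $\calv$. Otherwise, near a point where their rank modulo $\calv$ is largest, there is a smooth nonvanishing $e(q,p,\xi)\in\rea^n$ with $\sum e_ig_i\in\calv(q,p,\xi)$. The field $e\cdot\partial_p$ is then tangent to the leaves of Lemma~\ref{le:leaf}, which contradicts the injectivity of $\Theta$ in $p$. We keep $q$ so close to $q_*$ that $\tilde Z\ne0$ and this independence hold at $(q,p_*,\xi_*)$.

Let $\calz$ be the set of homogeneous parts of the components of all $\xi$-derivatives of $\bar Z$ at $\xi_*$, including order zero. Their degrees are at most $d+1$, so their values at $q$ span a finite-dimensional space $\calz(q)\subset\rea[p]$. Differentiate \eqref{Zbar} in $\xi$ and separate degrees. This shows that $(\partial_{p_i}P)(q,\cdot)$ and $(SP)(q,\cdot)$ lie in $\calz(q)$ for every $P\in\calz$. Near a point where $\dim\calz(q)$ is largest, finitely many elements of $\calz$ form a basis of $\calz(q)$. Stacking them into $z$ gives $Sz=N_0(q)z$ and $\partial_{p_i}z=N_i(q)z$ with smooth matrices. Hence $\dot z=(N_0+\sum_i\tau_iN_i)z$.

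It remains to show that $\calz(q)$ contains all linear forms. If not, the linear forms in $\calz(q)$ vanish at a common $e\ne0$. For $P\in\calz$ of degree $j\ge1$, the $p$-derivatives of order $j-1$ are such forms. Therefore $e\cdot\partial_pP=0$ at $q$. So $e\cdot\partial_p\bar Z=0$ at $(q,\xi_*)$, which gives $(\sum e_ig_i)\wedge Z=0$. This contradicts the independence above. Thus $v=C(q)z$. \hfill$\square$

\section{Proof of Theorem \ref{th:gen}}\label{app:b}

We treat one scalar coefficient of the metric as an additional unknown. If a forbidden tensor exists, the jets of that coefficient are determined by data on a hypersurface. There are too few such data to produce a generic function of $n$ variables.

\subsection{Auxiliary lemmata}

\begin{lemma}\rm\label{le:count}
Consider a system
\begin{equation}\label{pde}
\sum_{j=1}^nB_j\,\partial_{q_j}w+B_0\,\omega=B_*
\end{equation}
for smooth functions $w=(f,w_2,\dots,w_\nu)$ and $\omega$. Let the entries of $B_j$, $B_0$ and $B_*$ be polynomials, with rational coefficients, in $w$ and in the first jet of a smooth vector function $\kappa(q)$. Let $\eta\in\mathbb Q^n\setminus\{0\}$ and $r=\nu n$. Suppose that, for some solution, the \emph{symbol} $[\,\sum_j\eta_jB_j\ \ B_0\,]$ is injective at $q$. Then:
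\begin{itemize}
\item[(a)] $j^rf(q)$ lies in a proper algebraic subset that depends only on the system, $\eta$ and $j^r\kappa(q)$;
\item[(b)] $\Delta(j^rf(q),j^r\kappa(q))=0$, for a nonzero polynomial $\Delta$ with rational coefficients that depends only on the system and $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
After a rational linear change of the independent variables, $\eta$ is the first unit vector. Let $\Sigma$ be the symbol. Applying $(\Sigma^\top\Sigma)^{-1}\Sigma^\top$ to \eqref{pde} gives, near $q$,
\[
\partial_{q_1}w=\Phi(j^1\kappa,w,\partial_{q_2}w,\dots,\partial_{q_n}w).
\]
Here $\Phi$ is rational over $\mathbb Q$, with nonvanishing denominator $\det(\Sigma^\top\Sigma)$.

Let $c$ list the derivatives of $w$ of order at most $r$ that do not involve $\partial_{q_1}$. Differentiate the last equation and argue by induction on the number of $q_1$-derivatives. This gives $j^rf=\Psi(c,j^r\kappa)$, where $\Psi$ is rational over $\mathbb Q$ and its denominators are powers of the same determinant. The number of entries of $c$ is
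\[
\nu\binom{r+n-1}{n-1}=\frac{\nu n}{r+n}\binom{r+n}{n}<\binom{r+n}{n},
\]
and the right-hand side is the number of entries of $j^rf$. Rational functions that outnumber their variables are algebraically dependent over the field of coefficients. With $j^r\kappa(q)$ fixed, we apply this over $\rea$ and obtain (a). With the entries of $j^r\kappa$ as indeterminates, we apply it over $\mathbb Q(j^r\kappa)$, clear denominators and obtain (b).
\end{proof}

In the next lemma $q$ is fixed. We write $\langle\eta,p\rangle:=\eta^\top M^{-1}p$, so that $2H=\langle p,p\rangle$, and $\partial_\eta:=\eta\cdot\partial_p$. Orthogonality refers to this form.

\begin{lemma}\rm\label{le:symb}
Let $n\ge3$.
\begin{itemize}
\item[(a)] Let $P$ be a real homogeneous polynomial that is not a scalar multiple of a power of $H$, and fix a monomial that occurs in $P$. For some nonzero $\eta\in\mathbb Q^n$, the map
\[
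(\beta,P',\ell')\mapsto\langle\eta,p\rangle P'-\beta H\partial_\eta P-\ell'P
\]
is injective. Here $\beta$ is a scalar, $\ell'$ is a linear form, and $P'$ is homogeneous of the degree of $P$ and omits the fixed monomial.
\item[(b)] Let $K$ be a real homogeneous polynomial of degree $2k-1$ that is not divisible by $H^{k-1}$. For some nonzero $\eta\in\mathbb Q^n$, the map
\[
(\beta,K',a')\mapsto\langle\eta,p\rangle K'-\beta H\partial_\eta K-a'H^k
\]
is injective. Here $\beta,a'$ are scalars and $K'$ is homogeneous of degree $2k-1$.
\end{itemize}
\end{lemma}

\begin{proof}
The maximal minors of these maps are polynomials in $\eta$. It therefore suffices to find one real or complex $\eta$ for which the map is injective.

(a) We work over $\mathbb C$, where $H$ is irreducible because $n\ge3$. Thus $P=P_1^jP_2$, where $j\geq1$ and $P_1$ is irreducible and divides neither $H$ nor $P_2$. By the Nullstellensatz there is $p_0$ with
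\[
P_1(p_0)=0,\qquad P_2(p_0)\ne0,\qquad H(p_0)\ne0,\qquad dP_1(p_0)\ne0 .
\]
Write $dP_1(p_0)=\langle\varphi,\cdot\rangle$. Euler's identity gives $\varphi\in p_0^\perp$. The space $p_0^\perp$ is nondegenerate and has dimension at least two. So it contains a vector $\eta$, not parallel to $\varphi$, with $\langle\eta,\varphi\rangle\ne0$. Choose $e$ with $\langle\eta,e\rangle=0$ and $\langle\varphi,e\rangle\ne0$.

On the line $p=p_0+te$ we have $\langle\eta,p\rangle=0$. At $t=0$, the polynomial $P$ vanishes to order exactly $j$, while $H\partial_\eta P$ vanishes to order exactly $j-1$. An element of the kernel must therefore have $\beta=0$, and then $\langle\eta,p\rangle P'=\ell'P$. The form $\langle\eta,p\rangle$ does not divide $P$, since $P$ is not identically zero on the line. So it divides $\ell'$, and $P'$ is a scalar multiple of $P$. As $P'$ omits the fixed monomial, $P'=0$ and $\ell'=0$.

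(b) Suppose that the kernel is nontrivial for every real $\eta\ne0$. If an element of the kernel has $\beta=0$, restriction to $\eta^\perp$ gives $a'=0$, and then $K'=0$. So some element has $\beta\ne0$, and
\[
\partial_\eta K=c(\eta)H^{k-1}\quad\text{on }\eta^\perp
\]
for a number $c(\eta)$. Set $c(0)=0$. Since $n\ge3$, any two vectors have a common nonzero orthogonal vector $p$. Evaluating at this $p$ shows that $c$ is linear on their span. Hence $c$ is a linear form.

The polynomial $K-H^{k-1}c(p)$ now has zero derivative at each $p$ in every direction orthogonal to $p$. It is thus constant on the sphere $\{H=1\}$. It is also odd, so it vanishes. This contradicts the hypothesis on $K$.
\end{proof}

\subsection{Proof of part (a)}

Write $M^{-1}=f\bar W$ with $f=e^{-\sigma}$ and $\bar W=M_0^{-1}$. Let $\bar H$, $\bar S$ and $\bar R$ be defined by $\bar W$ in place of $M^{-1}$. Then
\begin{equation}\label{conf}
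H=f\bar H,\qquad R=f^2\bar R,\qquad S=f\bar S-\bar H\,\partial_qf\cdot\partial_p .
\end{equation}
Let $\kappa$ list the entries of $\bar W$ and $D$.

Suppose that {\bf A1} fails for a tensor $P$ at a point $q_*$. Divide $P$ by one of its coefficients that is nonzero at $q_*$. The result is again a relative Killing tensor near $q_*$, and that coefficient is now one. By \eqref{conf}, equating coefficients of monomials in $SP-\ell P=0$ gives a system of the form \eqref{pde}. Here $w$ consists of $f$ and the other coefficients of $P$, and $\omega$ consists of the coefficients of $\ell$. The symbol is the map of Lemma~\ref{le:symb}(a), with $\beta$ equal to the $f$-entry divided by $f$. So it is injective at $q_*$ for some rational $\eta$.

If {\bf A2} fails at $q_*$, then \eqref{A2} is likewise a system of the form \eqref{pde}. Now $w$ consists of $f$ and the coefficients of $K$, and $\omega=a$. Lemma~\ref{le:symb}(b) gives an injective symbol.

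In both cases injectivity persists near $q_*$, and in particular at some point $q'\in Q\cap\mathbb Q^n$. By Lemma~\ref{le:count}(a), $j^rf(q')$ lies in a proper algebraic subset. Only countably many such subsets occur. They are indexed by the type of equation, the degree, the chosen monomial or the value of $\epsilon$, and the pair $(\eta,q')$.

For each index, the set of $\sigma$ for which $j^rf(q')$ lies in that subset is closed. It has empty interior, because small compactly supported perturbations of $\sigma$ produce all nearby jets. Outside the union of these sets, Assumption~\ref{as:sym} holds. The statement for $D=0$ follows from Theorem~\ref{th:iff}, since $M$ and $M_0$ have the same conformal Killing fields and one can take $Y=0$. \hfill$\square$

\subsection{Proof of part (b)}

Suppose that an informative conserved parameter exists for some $D$, $U$ and invertible $G$. By Remark~\ref{re:eps}, one of the following occurs: {\bf A1} fails; {\bf A2} fails with $\epsilon=0$; or $M$ has a local conformal Killing field $X$ with $X(q_*)\ne0$ at some point. Put $W:=M^{-1}$ and $f:=W_{11}$.

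In the first two cases, use \eqref{conf} with $\bar W=W/f$. Let $\kappa$ list the entries $\bar W_{ij}$, $i\le j$, other than $\bar W_{11}=1$. The systems of part (a) do not involve $D$ in these cases, and their symbols are injective on an open set.

In the third case, let $\kappa$ list the entries $W_{ij}$, $i\le j$, other than $W_{11}$. The equation $S(X^\top p)=aH$ has the form \eqref{pde}, with $w=(f,X)$ and $\omega=a$. Its symbol is
\[
(\beta,X',a')\mapsto\langle\eta,p\rangle X'^\top p-\tfrac12\beta(\eta^\top X)p_1^2-a'H .
\]
Choose a rational $\eta$ such that, at $q_*$, $\eta^\top X\ne0$ and $\langle\eta,p\rangle$ is not proportional to $p_1$. On $\eta^\perp$, the form $p_1^2$ has rank one and $H$ has rank $n-1\ge2$. An element of the kernel thus has $\beta=a'=0$, and then $X'=0$. So the symbol is again injective on an open set.

In each case, Lemma~\ref{le:count}(b) gives $\Delta(j^rf,j^r\kappa)=0$ on an open set. The change of variables between $(j^rf,j^r\kappa)$ and $j^rM$ is birational over $\mathbb Q$. Clearing denominators, we find that
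\begin{equation}\label{ade}
\tilde\Delta(j^rM)=0\quad\text{on an open subset of }Q
\end{equation}
for some $r$ and some nonzero polynomial $\tilde\Delta$ with rational coefficients.

There are countably many such polynomials. For each of them and each $q'\in Q\cap\mathbb Q^n$, the condition $\tilde\Delta(j^rM(q'))\ne0$ is open and dense in $M$. So \eqref{ade} is impossible for generic $M$. If $M$ is analytic and $Q$ is connected, \eqref{ade} extends to all of $Q$. The Taylor coefficients of $M$ at every point are then algebraically dependent over $\mathbb Q$. This proves both assertions. \hfill$\square$

\end{document}
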